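# Root finding in growing random networks whose early history is lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a growing network in which each new vertex sends $m\ge1$ edges to older vertices, chosen with probability proportional to a function $f$ of their degree. We assume that $f$ is bounded away from zero and at most linear. Suppose that the $k$-th edge of the network of size $n$ is recorded independently with probability $p_{n,k}$, where $p_{n,k}\to0$ for each fixed $k$. Can the root still be found? We show that asymptotically no algorithm, even one told the arrival times of the recorded edges, beats degree centrality on the complete network. Confidence sets of bounded size exist for some such record if and only if $\sum_d f(d)^{-2}<\infty$. Within this regime, for affine $f$ and for smooth nondecreasing regularly varying $f$ of index below one, we find the limiting optimal success probability for every fixed budget. It depends on the $p_{n,k}$ through one weighted sum, and a weighted degree attains it. For $f(d)=d^\alpha$ with $0\le\alpha\le1$, this reveals a phase transition inside the persistent regime: the root can be found from the newest half of the edges if and only if $\alpha\ge2/3$.

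**Keywords:** attachment functions; degree centrality; persistence; missing edges; root finding.

## 1 Introduction

The first vertex of a large growing network can often be located, up to a bounded number of candidates, from one unlabeled snapshot. The best known methods lean heavily on the oldest edges, which hold the large subtrees together and join the root to the other early vertices. These are also the edges that an observer is likely to miss: records begin late, old entries expire, and large networks are subsampled. In this article we ask how much of a network must be recorded for its root to be found once the early edges are gone, and which algorithm is then the best.

### 1.1 Model definition

We use the network model of Banerjee and Huang [BH23]. Fix $m\ge1$ and $f:\{m,m+1,\dots\}\to(0,\infty)$. The edges $e_1,\dots,e_m$ point from $v_1$ to the root $v_0$. For $k>m$, the edge $e_k$ has tail $v_{\lceil k/m\rceil}$ and a random head $v_{h_k}$, with
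$$P(h_k=i\mid e_1,\dots,e_{k-1})=\frac{f(d_i(k-1))}{Z_k},\quad 0\le i<k/m,\qquad Z_k=\sum_{i<k/m}f(d_i(k-1)).$$
Here $d_i(k)$ is the degree of $v_i$ after $k$ edges. Put $b_i=m\max(i,1)$. Then $d_i(b_i)=m$, and $v_i$ competes for the edges $e_k$ with $k>b_i$. The graph $\mathcal G_n$ has vertices $v_0,\dots,v_n$ and edges $e_1,\dots,e_{mn}$.

Let $R_1,\dots,R_{mn}$ be independent Bernoulli variables with means $p_{n,k}$, independent of the graph. The edge $e_k$ is *recorded* if $R_k=1$. The vertices are renamed by a uniformly random permutation, and we consider two observations.

- The *stamped record* lists the index $k$, the tail and the head of every recorded edge.
- The *plain record* is the undirected multigraph of recorded edges.

An algorithm with *budget* $K$ outputs at most $K$ vertices, and succeeds if one of them is $v_0$. It may be randomized and may know all parameters. Write $\mathrm{Opt}_n(K)\ge\mathrm{Opt}^\circ_n(K)$ for the largest success probabilities from the stamped and the plain record. The root is *findable* from the stamped record if
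$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathrm{Opt}_n(K)=1,$$
and likewise for the plain record. Loss of the early history is the condition
$$\lim_{n\to\infty}p_{n,k}=0\quad\text{for every fixed }k.\tag{L}$$

The main examples are *sampled windows*, $p_{n,k}=p_n1_{\{k>a_n\}}$. They include uniform sampling ($a_n=0$, $p_n\to0$) and records of recent growth ($p_n=1$, $a_n\to\infty$).

### 1.2 Root finding, persistence and imperfect observations

Confidence sets of bounded size were constructed in [BDL17] for uniform and linear attachment trees, and in [BB22] for more general trees. Degree centrality, which selects the $K$ largest degrees, is governed by
$$V=\sum_{d\ge m}f(d)^{-2}.$$
Under suitable assumptions, the leading vertices eventually stop changing if $V<\infty$, the *persistent regime*, and change forever if $V=\infty$ [DM09, BB21]. Banerjee and Huang [BH23] bounded the budget that degree centrality needs for error $\varepsilon$ in the persistent regime. For $f(d)=d+\beta$ with $\beta\ge0$, they showed in particular that it is at least
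$$c\,\varepsilon^{-(2m+\beta)/(m(m+\beta))}.\tag{1.1}$$

With complete data, degree centrality can be far from optimal. In the Barabási–Albert tree, (1.1) is $c\varepsilon^{-2}$, while budget $\varepsilon^{-1+o(1)}$ suffices if one uses the edge between $v_0$ and $v_1$ [CCL+24]. For uniform attachment, degrees fail, but subtree sizes [BDL17, AFK+24] and, when $m>1$, short cycles [BCL23] succeed.

Work on imperfect observations has concentrated on spurious added edges [CX24, DLM26, BS26]. The last two papers are the closest to ours. Both delete edges of a uniform attachment tree as a step of their algorithms, by a degree threshold in [DLM26] and by percolation with a fixed parameter in [BS26]. In neither case are the early edges lost with probability tending to one. Censored data is named as a challenge in [DLM26]. We know of no earlier threshold or optimality theorem under (L).

### 1.3 Our contribution

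Theorem 2.1 shows that under (L) the limitations of degree centrality bind every algorithm. Persistence, which is a property of one centrality measure, thus decides whether the root can survive the loss of the early history at all.

Theorems 2.2 and 2.3 treat affine and regularly varying sublinear $f$, for every $m$ and arbitrary $p_{n,k}$ satisfying (L). They give the threshold for findability and the limiting optimal success probability below, at and above it. Theorem 2.4 shows that for sampled windows and sublinear index $\alpha>1/2$ this optimum can be reached without time stamps or orientations.

**Notation.** Rankings break ties uniformly at random. Sums over $k$ run over $m<k\le mn$ unless otherwise stated, and $\mathcal F_k$ is generated by the first $k$ edges and their marks $R_l$. The graph process is the same for all $n$. Constants $c,C$ may change between lines. Put
$$\Phi(d)=\sum_{l=m}^{d-1}\frac1{f(l)},\qquad t_k=\sum_{l=m+1}^k\frac1{Z_l}.$$
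If $V<\infty$, the limits
$$X_i=\lim_{k\to\infty}\big(\Phi(d_i(k))-t_k\big)$$
exist and are distinct almost surely, under the assumption (A1) below (Section 3). For a sequence $Y=(Y_i)_{i\ge0}$, let $\operatorname{rank}(Y)=1+\#\{i\ge1:Y_i>Y_0\}$.

### 1.4 Assumptions on attachment functions

**(A1)** $0<f_*\le f(d)\le C_fd$ for all $d\ge m$.

We assume (A1) throughout. The exact results concern two subclasses of the persistent regime.

**(A2)** $f(d)=d+\beta$ with $\beta>-m$.

**(A3)** $V<\infty$, and $f$ extends to a positive nondecreasing $C^1$ function on $[m,\infty)$ with $xf'(x)/f(x)\to\alpha\in[1/2,1)$.

Under (A2), put $\lambda=2+\beta/m$ and $g(t)=e^t$. Under (A3), let $\lambda>0$ be the unique solution of
$$\sum_{d\ge m}\prod_{l=m}^d\frac{f(l)}{\lambda+f(l)}=m.\tag{1.2}$$
The left side is finite because $f(d)=o(d)$, and it decreases continuously from $\infty$ to $0$. In this case put
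$$\gamma=\frac{\alpha}{1-\alpha},\qquad F(x)=\int_m^x\frac{dy}{f(y)},\qquad D=F^{-1},\qquad g=f\circ D.$$
In both cases define
$$\ell_k=\frac{\log k}{\lambda},\qquad \rho_k=p_{n,k}\frac{g(\ell_k)}{\lambda k},\qquad w_k=\begin{cases}1&\text{under (A2)},\\ \gamma/\ell_k&\text{under (A3)},\end{cases}\qquad I_n=\sum_k\rho_kw_k^2 .$$
Roughly, $\rho_k$ is the probability that $e_k$ is recorded and points to a given old vertex, and $w_k$ is the relative sensitivity of this probability to the age of that vertex. So $I_n$ plays the role of a Fisher information.

## 2 Main results

### 2.1 General attachment functions

Let $\pi_K^{(n)}$ be the probability that $v_0$ is among the $K$ vertices of largest degree in the complete network $\mathcal G_n$.

**Theorem 2.1.** *Assume (A1).*

*(i) The sequence $\pi_K^{(n)}$ is nonincreasing in $n$; call its limit $\pi_K$. For $1\le J\le n$,*
$$\mathrm{Opt}_n(K)\le\pi_K^{(J)}+\sum_{k=1}^{mJ}p_{n,k}.$$
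*In particular, (L) implies $\limsup_n\mathrm{Opt}_n(K)\le\pi_K$.*

*(ii) If $V=\infty$, then $\pi_K=0$ for every $K$.*

*(iii) If $V<\infty$, then $\pi_K=P(\operatorname{rank}(X)\le K)$, which tends to $1$ as $K\to\infty$. There is a sequence $a_n\to\infty$ such that, for $p_{n,k}=1_{\{k>a_n\}}$, degree centrality in the plain record succeeds with probability tending to $\pi_K$.*

*Hence the root is findable for some array $(p_{n,k})$ satisfying (L) if and only if $V<\infty$.*

### 2.2 The persistent regime

We first define the limiting success probability $\pi_K(I)$. Set $\pi_K(0)=0$ and $\pi_K(\infty)=\pi_K$. For $0<I<\infty$, set
$$\pi_K(I)=P(\operatorname{rank}(Y)\le K),$$
where $Y$ is as follows.

- Under (A2), let $\xi_i=\lim_k k^{-1/\lambda}f(d_i(k))$. Given $(\xi_i)$, take independent variables $\Pi_i\sim\mathrm{Poisson}(I\xi_i)$ and $\Theta_i\sim\mathrm{Uniform}(0,1)$. Put $Y_i=\Pi_i+\Theta_i$.
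- Under (A3), put $Y_i=X_i+G_i/\sqrt I$, where the $G_i$ are independent standard normal variables, independent of $X$.

**Theorem 2.2 (Affine attachment).** *Assume (A2) and (L). If $I_n\to I\in[0,\infty]$, then $\mathrm{Opt}_n(K)\to\pi_K(I)$ for every $K$. Ranking by recorded in-degree attains this limit. If $I=\infty$, so does degree centrality in the plain record. For $0<I<\infty$,*
$$\lim_{K\to\infty}\pi_K(I)=P(\Pi_0>2+\beta/m)<1 .$$
*The root is findable, from either record, if and only if $I_n\to\infty$.*

**Theorem 2.3 (Sublinear attachment).** *Assume (A3) and (L). If $I_n\to I\in[0,\infty]$, then $\mathrm{Opt}_n(K)\to\pi_K(I)$ for every $K$. This limit is attained by ranking the vertices $v$ by*
$$\sum_{k>m:\ e_k\text{ is recorded and points to }v}\frac1{\log k}.\tag{2.1}$$
*The root is findable from the stamped record if and only if $\liminf_nI_n>0$.*

**Theorem 2.4 (No time stamps).** *Assume (A3) with $\alpha>1/2$, and let $(p_{n,k})$ be a sampled window satisfying (L), with $I_n\to I\in[0,\infty]$.*

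*(i) $\mathrm{Opt}^\circ_n(K)\to\pi_K(I)$ for every $K$.*

*(ii) Degree centrality in the plain record attains this limit if $p_n\equiv1$, if $\log a_n\sim\log n$, or if $I\in\{0,\infty\}$.*

*(iii) If $a_n\equiv0$, its success probability tends to $\pi_K((1-\gamma^{-2})I)$.*

**Corollary 2.5.** *Let $f(d)=d^\alpha$ with $0\le\alpha\le1$, and let $m\ge1$. For either record, the root is findable exactly under the following conditions.*

| | Uniform sampling at rate $p_n\to0$ | Only the edges of the last $N_n\le n/2$ vertices |
|---|---|---|
| $\alpha\le\frac12$ | never | never |
| $\frac12<\alpha<1$ | $\liminf p_n(\log n)^{\frac{2\alpha-1}{1-\alpha}}>0$ | $\liminf \frac{N_n}{n}(\log n)^{\frac{3\alpha-2}{1-\alpha}}>0$ |
| $\alpha=1$ | $p_n\sqrt n\to\infty$ | $N_n/\sqrt n\to\infty$ |

*For $N_n=\lfloor n/2\rfloor$, the optimal success probability tends to $0$ if $\alpha<2/3$, to $\pi_K\big(\frac{4\log 2}{9\lambda}\big)$ if $\alpha=2/3$, and to $\pi_K$ if $\alpha>2/3$.*

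**Remark 2.6.**

(a) By Theorem 2.1, under (L) the bound (1.1) holds for all algorithms. Deleting any diverging number of initial edges from the Barabási–Albert tree therefore raises the necessary budget from $\varepsilon^{-1+o(1)}$ to at least $c\varepsilon^{-2}$.

(b) The score (2.1) does not depend on $f$ or on the recording probabilities.

(c) At the threshold, the affine and sublinear models behave very differently. For $f(d)=d$, three recorded edges keep the rank of the root bounded in probability, and two do not. In the setting of Theorem 2.4, the root needs order $(\log n)^2$ recorded edges, whatever the value of $\alpha$, because there $\sum_k\rho_k\asymp I_n(\log n)^2$.

(d) All results concern fixed budgets. We do not determine how fast the budget must grow when $I_n\to0$.

### 2.3 Outline of proof techniques

1. Section 3 collects degree asymptotics. We work in discrete time, which lets us treat all $m$ together.
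2. Section 4 uses a reflection to show that the posterior probability of being the root increases with the degree. This monotonicity survives observation through a totally positive kernel.
3. Section 5 bounds the scores of all late vertices at once, which reduces the problem to finitely many early ones.
4. For affine $f$, the edges into the early vertices form a Pólya urn, and Section 6 applies the monotonicity directly.
5. For sublinear $f$, each recorded edge changes the attraction of its head and so affects all later observations. This feedback is the main difficulty. Section 7 shows that the process is close in total variation to one without it.
6. Section 8 estimates the missing time stamp of an edge from the recorded degree of its tail.

## 3 Martingales and degree asymptotics

Assumption (A1) gives
$$f_*k/m\le Z_k\le2C_fk,\qquad\text{and hence}\qquad t_k\asymp\log k.\tag{3.1}$$
We will often use the following consequence of Lenglart's inequality: a martingale started at zero with predictable quadratic variation $O_P(c_n)$ is $O_P(\sqrt{c_n})$.

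The process
$$M_i(k)=\Phi(d_i(k))-(t_k-t_{b_i}),\qquad k\ge b_i,$$
is a discrete version of the martingales used in [DM09, BB21, BH23].

**Lemma 3.1.** *Let $V<\infty$. Then $M_i$ is a martingale with $E[\sup_kM_i(k)^2\mid\mathcal F_{b_i}]\le4V$, so $X_i=M_i(\infty)-t_{b_i}$ exists. Almost surely, $\sup_kM_i(k)=o(\log i)$ as $i\to\infty$.*

*Proof.* The increment at step $k$ is $1_{\{h_k=i\}}/f(d_i(k-1))$ minus its conditional mean $1/Z_k$. The squares of the first terms sum to at most $V$. Doob's inequality gives the first claim.

For $\theta>0$, the process
$$e^{-\theta(t_k-t_{b_i})}\prod_{d=m}^{d_i(k)-1}\Big(1+\frac\theta{f(d)}\Big)$$
starts at $1$ and is a supermartingale, because $(1+\theta/Z_k)e^{-\theta/Z_k}\le1$. It is at least $\exp(\theta M_i(k)-\theta^2V/2)$. Taking $\theta=x/V$ gives $P(\sup_kM_i(k)\ge x)\le e^{-x^2/(2V)}$. The Borel–Cantelli lemma finishes the proof. ∎

The next fact about two-colour urns is well known; see [KK01] for power functions. We include its proof by Rubin's construction [Dav90].

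**Lemma 3.2.** *Let $i<j$. If $V=\infty$, then almost surely $d_i(k)=d_j(k)$ for some $k\ge b_j$. If $V<\infty$, then $X_i\ne X_j$ almost surely.*

*Proof.* Both degrees tend to infinity, by (3.1) and the conditional Borel–Cantelli lemma. Condition on $d_i(b_j)=a\ge m$. The successive values of $(d_i,d_j)$ are distributed as those of two independent pure birth processes $\zeta,\zeta'$, started at $a$ and $m$. Their holding times at $l$ are $E_l/f(l)$ and $E'_l/f(l)$, with independent standard exponentials $E_l,E_l'$.

The hitting time of $r$ by $\zeta'$ minus that by $\zeta$ is
$$\sum_{l=m}^{a-1}\frac{E_l'}{f(l)}+\sum_{l=a}^{r-1}\frac{E_l'-E_l}{f(l)}.$$
If $V=\infty$, its lower limit is $-\infty$, by the central limit theorem and Kolmogorov's zero–one law. So $\zeta'$ catches up with $\zeta$.

If $V<\infty$, then $\Phi(\zeta(t))-t$ converges to $\Phi(a)+\sum_{l\ge a}(1-E_l)/f(l)$. This variable has a density and is independent of the corresponding limit for $\zeta'$. The difference of the two limits has the conditional law of $X_i-X_j$. ∎

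Under (A2), $Z_k=\lambda k+O(1)$ is deterministic. Both $t_k-\ell_k$ and $\Phi(d)-\log f(d)$ converge, and so
$$\xi_i=c\,e^{X_i}\asymp i^{-1/\lambda}e^{M_i(\infty)}\qquad(i\ge1),\tag{3.2}$$
with deterministic constants. The equality also holds for $i=0$.

Under (A3) we need a law of large numbers for $Z_k$. For $m=1$ it follows from branching process theory [RTV07]. The argument below covers every $m$.

**Lemma 3.3.** *Under (A3), $Z_k/k\to\lambda$ almost surely. In particular $t_k\sim\ell_k$.*

*Proof.* Let $N_d(k)$ count the $i\le k/m$ with $d_i(k)=d$. Then $Z_{k+1}=\sum_df(d)N_d(k)$ and $\sum_ddN_d(k)\le2k$. By Azuma's inequality, almost surely, for every $d$,
$$N_d(k)=\frac km1_{\{d=m\}}+\sum_{l=m}^{k-1}(t_{l+1}-t_l)\big[f(d-1)N_{d-1}(l)-f(d)N_d(l)\big]+o(k),$$
where the term with $d-1$ is absent for $d=m$.

Fix such an outcome and any sequence $k_j\to\infty$. Put $k_j(s)=\max\{k:t_k\le t_{k_j}+s\}$. By (3.1) and the Arzelà–Ascoli theorem, along a subsequence
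$$k_j(s)/k_j\to y(s),\qquad N_d(k_j(s))/k_j\to y_d(s)\quad(d\ge m),$$
locally uniformly on $\mathbb R$. The limits are continuous, with $y(0)=1$, $y(-\infty)=0$ and $\sum_ddy_d\le2y$. Since $f(d)=o(d)$, we also have $Z_{k_j(s)+1}/k_j\to z(s):=\sum_df(d)y_d(s)$ locally uniformly. Therefore
$$y'=z,\qquad y_d'=\frac zm1_{\{d=m\}}+f(d-1)y_{d-1}-f(d)y_d .$$

Let $\zeta$ be the pure birth process with rates $f$ started at $m$. Solving the equations from $-\infty$ gives
$$y_d(s)=\frac1m\int_0^\infty z(s-r)P(\zeta(r)=d)\,dr .$$
Hence $z=z*\chi$, where $\chi(dr)=m^{-1}Ef(\zeta(r))\,dr$ on $[0,\infty)$.

We now use Deny's theorem [Den60]. For a nonzero absolutely continuous Radon measure $\chi$ on $\mathbb R$, it says that every continuous solution $z\ge0$ of $z=z*\chi$ is a mixture of the functions $e^{\theta s}$ with $\int e^{-\theta r}\chi(dr)=1$. Here the last equation is (1.2), so $z(s)=z(0)e^{\lambda s}$. Finally, $1=y(0)=\int_{-\infty}^0z$ gives $z(0)=\lambda$. Thus every subsequential limit of $Z_{k+1}/k$ equals $\lambda$. ∎

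Under (A3), Karamata's theorem [BGT87] gives $F(x)\sim x/((1-\alpha)f(x))$. Also $g'=f'(D)g$. Finally $f(x)^2/x\to\infty$, because $f^{-2}$ is monotone and summable. It follows that
$$\frac{tg'(t)}{g(t)}\to\gamma,\qquad D(t)\sim(1-\alpha)tg(t),\qquad\frac{D(t)}{t^2}\to\infty,\qquad\int_0^\infty\frac{dt}{g(t)}=\int_m^\infty\frac{dx}{f(x)^2}<\infty .\tag{3.3}$$
The difference $\Phi(d)-F(d)$ converges as $d\to\infty$. Lemmas 3.1 and 3.3 therefore give, for each fixed $i$, almost surely as $k\to\infty$,
$$d_i(k-1)\sim D(\ell_k),\qquad \frac{f(d_i(k-1))}{Z_k}\sim\frac{g(\ell_k)}{\lambda k},\qquad\log\frac{f(d_i(k-1))}{f(d_0(k-1))}=w_k\big(X_i-X_0+o(1)\big).\tag{3.4}$$

## 4 A bound for all algorithms: Proof of Theorem 2.1

Fix $1\le L\le J\le n$. Put $U=\{0,\dots,L\}$ and $\mathbf d=(d_i(mJ))_{0\le i\le J}$. We realize the renaming of the vertices as $\hat\sigma\circ\sigma$. Here $\sigma$ is a uniform permutation of $U$, extended by the identity, and $\hat\sigma$ is an independent uniform permutation of $\{0,\dots,n\}$. When bounding success probabilities from above, we may reveal $\hat\sigma$. The task is then to guess $\sigma(0)$.

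**Lemma 4.1.** *Let $1\le i\le J$. Let $\mathbf a$ be a vector with $a_0>a_i$, and let $\mathbf a'$ be obtained by exchanging these two coordinates. Then $P(\mathbf d=\mathbf a)\ge P(\mathbf d=\mathbf a')$.*

*Proof.* Let $\tau_i=\min\{k\ge b_i:d_0(k)=d_i(k)\}$. Exchanging the values $0$ and $i$ in all $h_k$ with $k>\tau_i$ preserves the law of the process. The difference $d_0-d_i$ is nonnegative at time $b_i$ and moves by at most one at each step. So $\mathbf d=\mathbf a'$ forces $\tau_i\le mJ$, and the exchange maps this event into $\{\mathbf d=\mathbf a\}$. ∎

We combine this reflection with the rearrangement argument familiar from ranking and selection [Eat67].

**Lemma 4.2.** *Let $W$ be a discrete observation with*
$$P(W=y\mid\mathbf d=\mathbf a,\sigma)=\Gamma(y,\mathbf a)\prod_{i\in U}\psi\big(a_i,s_{\sigma(i)}(y)\big),\tag{4.1}$$
*where the $s_j$ are real functions and $\Gamma(y,\cdot)\ge0$ is symmetric in the coordinates indexed by $U$. Suppose that $\psi\ge0$ and*
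$$\psi(d,s)\psi(d',s')\ge\psi(d,s')\psi(d',s)\qquad\text{for }d\ge d',\ s\ge s'.\tag{4.2}$$
*Then, among all rules that use $W$ to choose at most $K$ indices, the probability of including $\sigma(0)$ is maximized by choosing the $j\in U$ with the $K$ largest values $s_j(W)$.*

*Proof.* Fix $y$ and distinct $j,j'$ with $s_j\ge s_{j'}$. Pair each permutation $\sigma$ having $\sigma(0)=j$ with $\sigma'=(j\,j')\circ\sigma$, and put $i=\sigma^{-1}(j')$. The difference $P(W=y\mid\sigma)-P(W=y\mid\sigma')$ equals
$$\sum_{\mathbf a:\,a_0>a_i}\big[P(\mathbf d=\mathbf a)-P(\mathbf d=\mathbf a')\big]\big[\psi(a_0,s_j)\psi(a_i,s_{j'})-\psi(a_0,s_{j'})\psi(a_i,s_j)\big]\,\Gamma(y,\mathbf a)\prod_{l\in U\setminus\{0,i\}}\psi(a_l,s_{\sigma(l)}).$$
Every term is nonnegative, by Lemma 4.1 and (4.2). Summing over the pairs gives $P(\sigma(0)=j\mid W=y)\ge P(\sigma(0)=j'\mid W=y)$. ∎

*Proof of Theorem 2.1.* (i) Take $L=J$ and let $W=(s_j)$ be the renamed degree vector, so that $s_{\sigma(i)}=d_i(mJ)$. Lemma 4.2 applies with $\Gamma=1$ and $\psi(d,s)=1_{\{d=s\}}$. Given $W$, the renamed future $(\sigma(h_k),R_k)_{k>mJ}$ is independent of $\sigma$. So every algorithm that uses only $W$ and this future succeeds with probability at most $\pi_K^{(J)}$.

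Degree centrality on $\mathcal G_n$ is such an algorithm, which proves the monotonicity. The same information determines the stamped record, unless one of the first $mJ$ edges is recorded. This proves the inequality.

(ii) The exchange in the proof of Lemma 4.1 shows that, for $1\le i\le J$,
$$\pi_K^{(J)}\le P(v_i\text{ is among the top }K\text{ degrees of }\mathcal G_J)+P(\tau_i>mJ).$$
Average over $1\le i\le L$ and let $J\to\infty$. By Lemma 3.2, $\pi_K\le K/L$ for every $L$.

(iii) By Lemma 3.1 and (3.1), almost surely
$$\sup_{k\ge b_i}\big(\Phi(d_i(k))-t_k\big)\le-c\log i\quad\text{for all large }i.\tag{4.3}$$
The $X_i$ are distinct. So the degree rank of $v_0$ is eventually equal to $\operatorname{rank}(X)$, which is finite.

For the same reasons, $\min_{1\le i\le n}|\Phi(d_i(mn))-\Phi(d_0(mn))|$ has a positive limit. Since $d_0(mn)\to\infty$ and $1/f(d)\to0$, it follows that $\min_{1\le i\le n}|d_i(mn)-d_0(mn)|\to\infty$ almost surely. Choose $a_n\to\infty$ so slowly that this minimum exceeds $a_n$ with probability tending to one. On that event, deleting $a_n$ edges does not change the rank of $v_0$. ∎

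### Setup for the remaining proofs

From now on we assume (L), together with (A2) or (A3). Choose $J=J_n\to\infty$ with $J\le\log n$ and $\sum_{k=1}^{mJ}p_{n,k}\to0$. Put $k_0=mJ$. Replacing $p_{n,k}$ by zero for $k\le k_0$ changes $I_n$ and all success probabilities by $o(1)$, so we make this replacement. Almost sure asymptotics as $k\to\infty$ then hold uniformly over all recordable $k$ as $n\to\infty$.

The number $L$ stays fixed as $n\to\infty$. Let
$$\mathcal E=\{k:R_k=1,\ h_k\in U\}.$$
Let $B^\circ$ be the sequence $(R_k,h_k)_{k>k_0}$ with every $h_k\in U$ replaced by a symbol $*$, and put
$$W=\big(B^\circ,(\sigma(h_k))_{k\in\mathcal E}\big).\tag{4.4}$$
The stamped record is a function of $W$ and $\hat\sigma$.

For weights $u=(u_k)$, which may depend on $n$, define
$$S_i(u)=\sum_ku_kR_k1_{\{h_k=i\}},\qquad r_{k,i}=P(R_k=1,h_k=i\mid\mathcal F_{k-1}).$$
Finally, let $\pi_{K,L}(I)$ be defined like $\pi_K(I)$, counting only the competitors $i\le L$. It decreases to $\pi_K(I)$ as $L\to\infty$.

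## 5 Scores of late vertices

**Lemma 5.1.** *Fix $\delta\in(0,1/2)$. There are numbers $\varepsilon_L\to0$ such that, for every $n$ and all deterministic weights $0\le u_k\le w_k$, with probability at least $1-\varepsilon_L$,*
$$\max_{i>L}S_i(u)\le\lambda\frac{1+\delta}{1-2\delta}+\sum_ku_kr_{k,0}\,e^{-\delta\ell_Lw_k}.$$

*Proof.* We first show that almost surely, for all large $i$ and all $k>b_i$,
$$f(d_i(k-1))\le f(d_0(k-1))\,e^{-(1-\delta)\ell_iw_k}.\tag{5.1}$$
By Lemma 3.1 and $t_{b_i}\sim\ell_i$,
$$\Phi(d_0(k-1))-\Phi(d_i(k-1))=t_{b_i}+M_0(k-1)-M_i(k-1)\ge(1-o(1))\ell_i$$
as $i\to\infty$, uniformly in $k>b_i$. Under (A2) this gives (5.1), since $\Phi-\log f$ is bounded.

Under (A3), put $x=F(d_0(k-1))$ and $x'=x-(1-\delta/2)\ell_i$. Then $x\sim\ell_k$. For large $i$ we have $F(d_i(k-1))\le x'$ and $x'\ge\delta\ell_k/3$. By (3.3),
$$\log g(x)-\log g(x')\ge(\gamma-o(1))\frac{x-x'}{x}\ge(1-\delta)\ell_iw_k .$$
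Since $g$ is nondecreasing, (5.1) follows.

For any $\theta>0$, successive conditioning gives
$$E\exp\Big(\theta S_i(u)-\sum_k(e^{\theta u_k}-1)r_{k,i}\Big)\le1 .$$
Take $\theta=(1-2\delta)\ell_i$ and use $e^{\theta u_k}-1\le\theta u_ke^{\theta w_k}$. By Markov's inequality, with probability at least $1-i^{-1-\delta}$,
$$S_i(u)\le\frac{(1+\delta)\log i}{\theta}+\sum_ku_ke^{\theta w_k}r_{k,i}.$$
Insert (5.1) and take a union bound over $i>L$. We may take $\varepsilon_L$ to be $\sum_{i>L}i^{-1-\delta}$ plus the probability that (5.1) fails for some $i>L$ and $k>b_i$. ∎

## 6 Affine attachment: Proof of Theorem 2.2

In this section $S_i=S_i(1)$ is the recorded in-degree of $v_i$. For fixed $i$ we have $r_{k,i}=(\xi_i+o(1))\rho_k$, uniformly in $k$.

**The case $I=\infty$.** Compensating $S_i$ gives $S_i/I_n\to\xi_i$ in probability. The limits are positive and are ordered like the $X_i$. By Lemma 5.1, with probability at least $1-\varepsilon_L$,
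$$\max_{i>L}S_i/I_n\le e^{-\delta\ell_L}\xi_0+o(1).$$
So ranking by $S_i$ succeeds with probability tending to $\pi_K$. Adding at most $m$ out-edges to each score does not affect this. Theorem 2.1 gives the matching upper bound.

Now let $I<\infty$.

**Step 1: Poisson limit.** The variable $\hat\xi_i=k_0^{-1/\lambda}f(d_i(k_0))$ is $\mathcal F_{k_0}$-measurable and tends to $\xi_i$. Consider trials that are independent given $\mathcal F_{k_0}$, where trial $k$ has outcome $i\in U$ with probability $\rho_k\hat\xi_i$ and is otherwise blank. These are well defined for large $n$, since $\max_k\rho_k\to0$.

Couple the trials step by step with the recorded edges into $U$. The conditional probabilities of disagreement sum to at most $\sum_{k}\sum_{i\in U}|r_{k,i}-\rho_k\hat\xi_i|$, which tends to zero almost surely. So with probability tending to one there is no disagreement. The Poisson limit theorem now gives
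$$(S_i)_{i\in U}\Rightarrow(\Pi_i)_{i\in U},\tag{6.1}$$
where $\Pi_i=0$ if $I=0$.

**Step 2: upper bound.** The evolution of $B^\circ$ depends on the degrees in $U$ only through their sum. Given $\mathbf d=\mathbf a$ and $B^\circ$, the heads in $U$ are successive draws from a Pólya urn with initial weights $a_i+\beta$. These draws are exchangeable. Hence a given sequence of values on $\mathcal E$, with counts $n_i$, has probability
$$\frac{\prod_{i\in U}(a_i+\beta)_{(n_i)}}{\big(\sum_{i\in U}(a_i+\beta)\big)_{(|\mathcal E|)}},\qquad\text{where }(x)_{(s)}=x(x+1)\cdots(x+s-1).$$
So the observation (4.4) has the form (4.1), with $s_{\sigma(i)}=S_i$ and $\psi(d,s)=(d+\beta)_{(s)}$. This $\psi$ satisfies (4.2). Lemma 4.2 and (6.1) give $\limsup_n\mathrm{Opt}_n(K)\le\pi_{K,L}(I)$ for $I>0$, and the bound $K/(L+1)$ for $I=0$. Now let $L\to\infty$.

**Step 3: the limiting rank.** Let $0<I<\infty$. We claim that almost surely
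$$\operatorname{rank}(Y)<\infty\iff\Pi_0>\lambda.\tag{6.2}$$
By (3.2) and Lemma 3.1, $\sum_i\xi_i^r<\infty$ for every $r>\lambda$.

On the other hand, $\sum_i\xi_i^\lambda=\infty$. Indeed, $P(M_i(\infty)<-A)\le4V/A^2$. By Markov's inequality, for every $N$, with probability at least $1-8V/A^2$,
$$\sum_{i=1}^N\frac1i1_{\{M_i(\infty)\ge-A\}}\ge\frac12\sum_{i=1}^N\frac1i .$$
Use (3.2), and let $N\to\infty$ and then $A\to\infty$.

Condition on $(\xi_i)$ and $Y_0$. Then $P(Y_i>Y_0)$ is of order $\xi_i^{\Pi_0}$ as $i\to\infty$. The two Borel–Cantelli lemmas prove (6.2), and with it the formula for $\lim_K\pi_K(I)$.

**Step 4: lower bound.** Choose $\delta$ with $\lambda(1+\delta)/(1-2\delta)<\lfloor\lambda\rfloor+1$. The scores are integers, so Lemma 5.1 yields
$$\lim_{L\to\infty}\limsup_{n\to\infty}P\big(\max_{i>L}S_i>\lambda\big)=0 .$$
Together with (6.1), this shows that the success probability of ranking by $S_i$ has lower limit at least $P(\operatorname{rank}(Y)\le K,\ \Pi_0>\lambda)$. By (6.2), this equals $\pi_K(I)$.

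The criterion for findability follows by passing to subsequences along which $I_n$ converges in $[0,\infty]$. ∎

## 7 Sublinear attachment: Proof of Theorem 2.3

Assume (A3). The weights $w_k$ decrease, and $w_{k_0}\to0$. By (3.4), for fixed $i$, almost surely and uniformly in $k$,
$$r_{k,i}=(1+o(1))\rho_k,\qquad r_{k,i}-r_{k,0}=\rho_kw_k\big(X_i-X_0+o(1)\big).\tag{7.1}$$

### 7.1 Removing the feedback

In this subsection we assume $\sup_nI_n<\infty$. For deterministic $0\le c_k\le Cw_k^2$,
$$\sum_{k\in\mathcal E}c_k=(L+1)\sum_k\rho_kc_k+o_P(1).\tag{7.2}$$
Indeed, (7.1) evaluates the compensator, and the predictable quadratic variation is $O_P(w_{k_0}^2I_n)$.

For $i\in U$, let $O_i(k)$ count the recorded edges into $v_i$ among the first $k$ edges. A bar denotes an average over $U$. Put
$$\Delta_i=O_i-\bar O,\qquad\tilde d_i=d_i-\Delta_i,\qquad x_i=\Phi(d_i(k_0)),\qquad q_{k,i}=\frac{e^{w_kx_i}}{\sum_{j\in U}e^{w_kx_j}}.$$
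Thus $\tilde d_i\ge m$ is the degree obtained by sharing the recorded edges into $U$ equally among its members. At step $k$, abbreviate $f_i=f(d_i(k-1))$ and $\tilde f_i=f(\tilde d_i(k-1))$.

We define a second law $Q$ for the sequence $(R_k,h_k)_{k\le mn}$. It agrees with $P$ up to step $k_0$. At a later step, draw $R_k$ as before. Then draw $h_k$ with probability proportional to
$$\begin{cases}f_i,& i\notin U,\\ \tilde f_i,& i\in U\text{ and }R_k=0,\\ q_{k,i}\sum_{j\in U}\tilde f_j,& i\in U\text{ and }R_k=1.\end{cases}$$

Let $B$ be the whole sequence with $h_k$ replaced by $*$ for $k\in\mathcal E$ only. The $\tilde d_i$ and the degrees outside $U$ are determined by the past of $B$. So the $Q$-probability of a sequence factorizes as $Q(B)\prod_{k\in\mathcal E}q_{k,h_k}$. In other words,
$$\text{under }Q,\text{ given }B,\text{ the heads }h_k,\ k\in\mathcal E,\text{ are independent with laws }q_{k,\cdot}.\tag{7.3}$$

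**Proposition 7.1.** *If $\sup_nI_n<\infty$, then $\|P-Q\|_{TV}\to0$.*

*Proof.* **Step 1: reduction to single steps.** Let $\kappa_k$ be the relative entropy of the step-$k$ transition law of $P$ with respect to that of $Q$. It is $\mathcal F_{k-1}$-measurable. For every $\varepsilon>0$,
$$\|P-Q\|_{TV}\le P\Big(\sum_k\kappa_k>\varepsilon\Big)+\sqrt{\varepsilon/2}.$$
Bounds of this kind appear in [KLS86]. To prove this one, consider the law that uses the transition of $P$ at step $k$ if $\sum_{l\le k}\kappa_l\le\varepsilon$, and that of $Q$ otherwise. Its distance from $P$ is at most the first term. Its relative entropy with respect to $Q$ is at most $\varepsilon$, and Pinsker's inequality gives the second term.

It therefore suffices to show that $\sum_k\kappa_k\to0$ in $P$-probability.

**Step 2: the entropy of one step.** Let $(y_i)$ and $(z_i)$ be positive weights. The inequality $\log x\le x-1$ bounds the relative entropy of the normalized $(y_i)$ with respect to the normalized $(z_i)$ by
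$$\Big(\sum_iy_i\Big)^{-1}\sum_i\frac{(y_i-z_i)^2}{z_i}.$$
Hence
$$\kappa_k\le\frac1{Z_k}\sum_{i\in U}\left[\frac{(f_i-\tilde f_i)^2}{\tilde f_i}+p_{n,k}\frac{\big(f_i-q_{k,i}\sum_{j\in U}\tilde f_j\big)^2}{q_{k,i}\sum_{j\in U}\tilde f_j}\right].\tag{7.4}$$

Since $w$ decreases, $|\Delta_i(k-1)|\le w_k^{-2}\sum_{l\in\mathcal E}w_l^2$. The last sum is $O_P(1)$ by (7.2). Because $D(t)/t^2\to\infty$, we obtain $\tilde d_i(k-1)/D(\ell_k)\to1$ in probability, uniformly in $k>k_0$. Also $f'(x)\asymp1/\ell_k$ for $x\asymp D(\ell_k)$. So with probability tending to one, for all $k>k_0$, the denominators inside the brackets in (7.4) are of order $g(\ell_k)$, and
$$|f_i-\tilde f_i|\le C|\Delta_i(k-1)|/\ell_k .$$

Next, $x_i-x_0\to X_i-X_0$ almost surely. By (3.4), $f_i/\sum_{j\in U}f_j-q_{k,i}=o(w_k)$, uniformly in $k>k_0$. Inserting these estimates into (7.4) gives, with probability tending to one,
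$$\sum_k\kappa_k\le C\sum_{i\in U}\sum_{k>k_0}\frac{\Delta_i(k-1)^2}{k\,\ell_k^2\,g(\ell_k)}+o(1)\,I_n.\tag{7.5}$$

**Step 3: the size of $\Delta_i$.** Fix $A>0$. Let $\tau$ be the first $k>k_0$ at which one of the inequalities
$$r_{k,j}\le2\rho_k,\qquad|r_{k,j}-r_{k,0}|\le A\rho_kw_k\qquad(j\in U)$$
fails. This time is predictable. By (7.1), $\limsup_nP(\tau\le mn)\to0$ as $A\to\infty$.

Stop $\Delta_i$ at time $\tau-1$. At time $k$, its compensator has absolute value at most
$$2A\sum_{l\le k}\rho_lw_l\le2AI_n/w_k,$$
and its martingale part has variance at most
$$2(L+1)\sum_{l\le k}\rho_l\le2(L+1)I_n/w_k^2 .$$
So the stopped process has second moment at most $C_A\ell_k^2$. With the stopped processes in place of the $\Delta_i$, the double sum in (7.5) has expectation at most
$$C_A\sum_{k>k_0}\frac1{k\,g(\ell_k)}.$$
This tends to zero by the last part of (3.3), which is the persistence condition. Letting $A\to\infty$ completes the proof. ∎

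**Lemma 7.2.** *Assume $\sup_nI_n<\infty$. Let $0\le u_k\le Cw_k$ be weights that are functions of $B$. Suppose that, for constants $\mu,\nu>0$,*
$$\sum_{k\in\mathcal E}u_kw_k\to(L+1)\mu,\qquad\sum_{k\in\mathcal E}u_k^2\to(L+1)\nu$$
*in probability. Then*
$$\big(S_i(u)-S_0(u)\big)_{i\in U}\Rightarrow\big(\mu(X_i-X_0)+\sqrt\nu\,(G_i-G_0)\big)_{i\in U}.$$
*In particular, the probability that $S_0(u)$ is among the $K$ largest scores in $U$ tends to $\pi_{K,L}(\mu^2/\nu)$.*

*Proof.* By Proposition 7.1 we may work under $Q$. Condition on $B$ and use (7.3). Uniformly in $k$,
$$q_{k,i}=\frac{1+w_k(x_i-\bar x)+O_P(w_k^2)}{L+1}.\tag{7.6}$$
So the conditional mean of $S_i(u)-S_0(u)$ is $\mu(x_i-x_0)+o_P(1)$. For $i,j\ge1$, the conditional covariance of two such differences tends to $\nu(1+1_{\{i=j\}})$. The summands are bounded by $Cw_{k_0}\to0$, so Lindeberg's theorem applies conditionally. Finally, $(x_i-x_0)_{i\in U}$ has the same law under $Q$ as under $P$, and it converges to $(X_i-X_0)_{i\in U}$. ∎

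### 7.2 Performance of weighted degrees

For deterministic weights $0\le u_k\le w_k$, put
$$\mu_n=\sum_k\rho_ku_kw_k,\qquad\nu_n=\sum_k\rho_ku_k^2\le\mu_n .$$

**Lemma 7.3.** *Suppose $\liminf_n\mu_n>0$. Let $H_n$ be the set of $K$ indices with the largest scores $S_i(u)$.*

*(a) $\lim_L\limsup_nP(H_n\not\subset\{0,\dots,L\})=0$.*

*(b) If $\mu_n\to\infty$, then $P(0\in H_n)\to\pi_K$.*

*(c) If $\sup_nI_n<\infty$, $\mu_n\to\mu$ and $\nu_n\to\nu>0$, then $P(0\in H_n)\to\pi_K(\mu^2/\nu)$.*

*All three statements remain true if the scores are perturbed by a uniform $o(1)$.*

*Proof.* For fixed $i$, we have $S_i(u)=\sum_ku_kr_{k,i}+O_P(\sqrt{\mu_n})$. By (7.1),
$$\frac{S_i(u)-S_0(u)}{\mu_n}=X_i-X_0+o_P(1)+O_P(\mu_n^{-1/2}).\tag{7.7}$$
For fixed $L$, since $w_{k_0}\to0$,
$$\sum_ku_kr_{k,0}\big(1-e^{-\ell_Lw_k/4}\big)=\big(\ell_L/4+o(1)\big)\mu_n .$$
Apply Lemma 5.1 with $\delta=1/4$. With probability at least $1-\varepsilon_L$,
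$$\max_{i>L}\frac{S_i(u)-S_0(u)}{\mu_n}\le-\frac{\ell_L}4+o(1)+O_P(1),$$
where the $O_P(1)$ term does not depend on $L$. Comparing this with (7.7) for $0\le i<K$ proves (a).

By (a), it is enough to rank the scores in $U$ and then let $L\to\infty$. So (b) follows from (7.7), and (c) follows from (7.2) and Lemma 7.2. The limits have no ties, so the perturbation has no effect. ∎

### 7.3 Completion of the proof

The score (2.1) is proportional to $S_i(w)$, and for these weights $\mu_n=\nu_n=I_n$. If $I>0$, Lemma 7.3 shows that it succeeds with probability tending to $\pi_K(I)$. It remains to bound $\mathrm{Opt}_n(K)$ from above. For $I=\infty$ this is done by Theorem 2.1.

Let $I<\infty$. By Proposition 7.1, we may bound the success probability under $Q$. Consider a value $y=(b,(y_k)_{k\in\mathcal E})$ of the observation (4.4). By (7.3),
$$Q(W=y\mid\mathbf d=\mathbf a,\sigma)=\frac{Q(B^\circ=b\mid\mathbf d=\mathbf a)}{\prod_{k\in\mathcal E}\sum_{j\in U}e^{w_k\Phi(a_j)}}\ \prod_{i\in U}e^{\Phi(a_i)s_{\sigma(i)}},\qquad s_j=\sum_{k\in\mathcal E}w_k1_{\{y_k=j\}}.$$
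The fraction is symmetric in $(a_i)_{i\in U}$, because the dynamics of $Q$ after step $k_0$ commute with permutations of $U$. The function $\psi(d,s)=e^{\Phi(d)s}$ satisfies (4.2), and $\mathbf d$ has the same law under $Q$ as under $P$. Lemma 4.2 therefore gives
$$\mathrm{Opt}_n(K)\le Q\big(S_0(w)\text{ is among the }K\text{ largest of }S_i(w),\ i\in U\big)+o(1).$$

If $I>0$, the right side tends to $\pi_{K,L}(I)$, by (7.2) and Lemma 7.2.

If $I=0$, compare the conditional law of $(h_k)_{k\in\mathcal E}$ given $B$ with the uniform law on $U^{\mathcal E}$. By (7.6) and (7.2), the relative entropy is $O_P(\sum_{k\in\mathcal E}w_k^2)=o_P(1)$. Under the uniform law the scores are exchangeable, so the right side is at most $K/(L+1)+o(1)$.

In both cases, letting $L\to\infty$ gives $\limsup_n\mathrm{Opt}_n(K)\le\pi_K(I)$.

Finally, fix $I_0>0$. By (4.3) and the almost sure bound $|G_i|=O(\sqrt{\log i})$, we have $X_i+|G_i|/\sqrt{I_0}\to-\infty$. Hence
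$$\lim_{K\to\infty}\inf_{I\in[I_0,\infty]}\pi_K(I)=1 .\tag{7.8}$$
The criterion for findability follows by passing to subsequences. ∎

## 8 Records without time stamps: Proof of Theorem 2.4

The setup of Section 4 replaces $a_n$ by $\max(a_n,k_0)$. Passing to subsequences, we may assume that $\log a_n/\log n\to c\in[0,1]$. Uniform sampling has $c=0$, since $J\le\log n$. The case $I=0$ follows from Theorem 2.3, so assume $I>0$. Put $T=\ell_{mn}$.

If $c<1$, then regular variation of $g$, with index $\gamma>1$, gives for every continuous $\phi$ on $[0,1]$
$$\sum_k\rho_kw_k^2\,\phi(\ell_k/T)=\gamma^2p_n\frac{g(T)}T\Big(\int_c^1\phi(x)x^{\gamma-2}dx+o(1)\Big).\tag{8.1}$$
If $c=1$, the left side is $(\phi(1)+o(1))I_n$.

### 8.1 Degree centrality

Take the constant weights $u_k=w_{mn}=w_k\ell_k/T$. The recorded degree of $v_i$, multiplied by $w_{mn}$, differs from $S_i(u)$ by at most $mw_{mn}=o(1)$. The sums $\mu_n$ and $\nu_n$ correspond to $\phi(x)=x$ and $\phi(x)=x^2$. In particular $\mu_n\asymp\nu_n\asymp I_n$, so Lemma 7.3 applies to degree centrality.

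If $I=\infty$, its success probability tends to $\pi_K$. If $c=1$, then $\mu_n\sim\nu_n\sim I_n$, and the limit is $\pi_K(I)$. If $p_n\equiv1$, one of these two cases holds, because $g(T)/T\to\infty$. This proves (ii).

If $c=0$ and $I<\infty$, then (8.1) gives
$$\mu=\frac{\gamma-1}{\gamma}I,\qquad\nu=\frac{\gamma-1}{\gamma+1}I,\qquad\frac{\mu^2}{\nu}=(1-\gamma^{-2})I .$$
This proves (iii).

### 8.2 Estimating the time stamps

It remains to prove (i) when $c<1$ and $0<I<\infty$. By (8.1) and (3.3), $\Lambda:=p_nD(T)\asymp T^2$. Write $\deg$ for degree in the plain record, and define
$$\hat z(v)=1-\big(\deg(v)/\Lambda\big)^{1-\alpha}.$$
Let $\hat z_k$ be the value of $\hat z$ at the tail of $e_k$.

**Lemma 8.1.** *We have $|\mathcal E|=O_P(T^2)$. Outside a subset of $\mathcal E$ of size $O_P(T)$, the differences $\hat z_k-\ell_k/T$, $k\in\mathcal E$, tend to zero uniformly, in probability.*

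*Proof.* The first claim is (7.2) with $c_k=w_{mn}^2$.

Consider a vertex $v_j$ with $b_j>a_n$. Given the graph, its recorded in-degree is binomial with mean $\omega_j=p_n(d_j(mn)-m)$. Call $v_j$ *bad* if this in-degree differs from $\omega_j$ by more than $\sqrt{T\omega_j}$, or if $\sup_k|M_j(k)|>\sqrt T$. Chebyshev's inequality and Lemma 3.1 give
$$P(v_j\text{ is bad}\mid\mathcal F_{b_j})\le(1+4V)/T .$$
If $e_k$ has tail $v_j$, the event that $k$ is among the first $\lfloor AT^2\rfloor$ elements of $\mathcal E$ belongs to $\mathcal F_{b_j}$. So the expected number of these elements with a bad tail is at most $A(1+4V)T$. Since $A$ is arbitrary, only $O_P(T)$ elements of $\mathcal E$ have a bad tail.

Suppose that $k\in\mathcal E$ has a tail $v_j$ that is not bad. By Lemma 3.3, uniformly in such $k$,
$$F(d_j(mn))=t_{mn}-t_{b_j}+O(\sqrt T)=T-\ell_k+o(T).$$
The function $D$ is increasing and regularly varying with index $1/(1-\alpha)$. So $D(xT)/D(T)\to x^{1/(1-\alpha)}$ uniformly on $[0,2]$. Also $\sqrt{T\omega_j}=O(T^{3/2})=o(\Lambda)$. Hence
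$$\deg(v_j)/\Lambda=(1-\ell_k/T)^{1/(1-\alpha)}+o(1)$$
uniformly, which is the claim. ∎

Fix $\eta\in(0,1)$. Define a score on the plain record by
$$\hat S(v)=\sum_{v'\sim v}\frac{\gamma}{T\max(\hat z(v'),\eta)},$$
where neighbors are counted with multiplicity. For $i\in U$, all recorded edges at $v_i$ point to it. So $\hat S(v_i)=S_i(\hat u)$, where $\hat u_k=\gamma/(T\max(\hat z_k,\eta))$. For $k\in\mathcal E$ the tail of $e_k$ lies outside $U$, so $\hat u_k$ is a function of $B$. Also $\hat u_k\le w_k/\eta$.

Compare $\hat u_k$ with the deterministic weight $u_k=\gamma/\max(\ell_k,\eta T)$. Both are at most $\gamma/(\eta T)$, and Lemma 8.1 gives
$$\sum_{k\in\mathcal E}(\hat u_k-u_k)^2=o_P(1).$$
By (7.2) and the Cauchy–Schwarz inequality, Lemma 7.2 applies to $\hat u$, with
$$\mu_\eta=\lim_n\sum_k\rho_ku_kw_k,\qquad\nu_\eta=\lim_n\sum_k\rho_ku_k^2 .$$
Both limits exist and tend to $I$ as $\eta\to0$. This follows from (8.1), applied to $\phi(x)=\min(1,x/\eta)$ and to its square.

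Now use the following algorithm. Shortlist the $K'\ge K$ vertices of largest recorded degree, and output the $K$ of them with the largest $\hat S$. It succeeds if three events occur: the shortlist contains $v_0$, the shortlist lies in $U$, and $v_0$ has one of the $K$ largest values of $\hat S$ in $U$.

By Section 8.1, the probability of the first event tends to $\pi_{K'}(I')$ for some $I'>0$. By Lemma 7.3(a), the upper limit of the probability that the second fails tends to zero as $L\to\infty$. The probability of the third tends to $\pi_{K,L}(\mu_\eta^2/\nu_\eta)$, and $\pi_{K,L}$ is continuous on $(0,\infty)$.

Let $\eta\to0$, then $L\to\infty$, and then $K'\to\infty$, using (7.8). We obtain $\liminf_n\mathrm{Opt}_n^\circ(K)\ge\pi_K(I)$. Theorem 2.3 gives the matching upper bound. ∎

*Proof of Corollary 2.5.* For $\alpha\le1/2$ we have $V=\infty$, and Theorem 2.1 applies.

For $1/2<\alpha<1$ we have $g(t)\sim((1-\alpha)t)^\gamma$. In the two columns of the table, respectively,
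$$I_n\asymp p_n(\log n)^{\gamma-1}\qquad\text{and}\qquad I_n\asymp\frac{N_n}{n}(\log n)^{\gamma-2}.$$
Apply Theorems 2.3 and 2.4 along subsequences, together with (7.8). If $\alpha=2/3$, then $g(\ell_k)w_k^2\to4/9$, so $N_n=\lfloor n/2\rfloor$ gives $I_n\to4\log2/(9\lambda)$.

For $\alpha=1$ we have $\lambda=2$. Then $I_n\asymp p_n\sqrt n$ and $I_n\asymp N_n/\sqrt n$, respectively, and Theorem 2.2 applies. ∎
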